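\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\egap}{\epsilon_{\mathrm{gap}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hybrid-DCA Revisited: A Short Convergence Proof for\\
Double Asynchronous Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid-DCA, due to Pal, Xu, Yang, Rajasekaran and Bi, runs stochastic dual
coordinate ascent asynchronously both within and across the nodes of a cluster.
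Its main result asserts linear convergence for smooth losses and an $O(1/T)$
duality gap for Lipschitz losses. We give a short, self-contained proof of both
rates. The proof charges each worker for the progress it has not yet seen and
clears the charge when the worker reports. It needs no induction on step lengths,
no growth condition on the updates, and no Lipschitz constant for the
subproblems. When the master waits for all workers, we recover the original round
counts. When it does not, we show that the original statements are false, and we
prove corrected ones: the round count is multiplied by $O(\Gamma)$, where
$\Gamma$ is the delay bound, and the lower bound on the scaling parameter is
multiplied by $1+3\sqrt{\Gamma-1}$. Neither factor can be replaced by a constant.
\end{abstract}

\noindent\textbf{Keywords:} dual coordinate ascent, asynchronous algorithms,
amortized analysis

\section{Introduction}
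\label{sec:intro}

Large linear models are commonly trained on clusters in which the cores of a node
share memory and the nodes exchange messages. Given nonzero data points
$x_1,\dots,x_n\in\R^d$, which form the columns of $X$, convex losses
$\phi_i:\R\to\R$, and $\lambda>0$, the training problem is
\[
 \min_{w\in\R^d}\ P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\norm{w}^2 .
\]
Stochastic dual coordinate ascent (SDCA) works on the dual problem
\[
 \max_{\alpha\in\R^n}\ D(\alpha):=-h(\alpha)-\frac\lambda2\norm{w(\alpha)}^2,
 \qquad h(\alpha):=\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i),
 \qquad w(\alpha):=\frac{X\alpha}{\lambda n}.
\]
Let $D^*$ be its optimal value. The duality gap
$G(\alpha):=P(w(\alpha))-D(\alpha)$ is convex and is at least $D^*-D(\alpha)$.

Pal et al.~\cite{pal} introduced Hybrid-DCA, in which cores update a shared vector
without locks and a master merges the results of only $S$ of the $K$ nodes in each
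round. Their main result consists of two theorems, for smooth and for Lipschitz
losses.\footnote{We refer throughout to the 2016 arXiv text, where these theorems
close Section~4.2. We make no claim about the later journal version.} Their
argument compares successive step lengths inside a node by induction, assumes a
similar comparison across nodes, introduces an auxiliary delayed iterate, and
finally appeals to the convergence theorems of CoCoA+~\cite{ma}. How much of this
is needed?

We show that all four steps can be avoided. A worker has only one update in
progress at any time, so its staleness can be summarized by a single number, which
we call its \emph{backlog}. Adding the backlogs to the dual suboptimality gives a
decreasing potential. If every worker reports within any $\Gamma$ rounds, then in
those rounds the potential drops by a third of what one synchronous round would
guarantee. Both rates follow from this inequality.

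Our contributions are 1) a complete proof of both rates, including the lock-free
local solver, from elementary convexity (Appendices~\ref{app:local}
and~\ref{app:global}); 2) the removal of Assumptions~3--5 of~\cite{pal}; and
3) counterexamples to the two theorems as printed. Because of 3), the printed
statements cannot be proved verbatim. For $S=K$ we obtain their round counts, as
functions of the local accuracy, up to misprints. For $S<K$ we obtain them with
the two corrections given in the abstract. The constants for the local solver also
need repair, as explained in Section~\ref{sec:local}.

\section{Related Work}
\label{sec:related}

\textbf{Sequential Algorithms.} Shalev-Shwartz and Zhang~\cite{sdca} bounded the
progress of SDCA in terms of the duality gap by testing a step towards a
subgradient of the loss. Lemma~\ref{lem:gap} is their argument, in the block form
of~\cite{ma}.

\medskip\noindent\textbf{Distributed Algorithms.} The subproblems and the notion
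of local accuracy come from the synchronous methods DisDCA~\cite{yang},
CoCoA~\cite{jaggi} and CoCoA+~\cite{ma}. Our final passage from a recursion to
round counts also follows~\cite{sdca,ma}. Huo and Huang~\cite{huo} analyze a close
relative of Hybrid-DCA. They treat smooth losses, take the local accuracy as an
assumption, synchronize all workers periodically, and need an aggregation
parameter of order at most $\lambda\mu/\Gamma$ for $(1/\mu)$-smooth losses. We
need none of these restrictions.

\medskip\noindent\textbf{Parallel Algorithms.} The local solver is
PASSCoDe~\cite{passcode}, whose analysis takes the induction on step lengths from
Liu and Wright~\cite{liu}. The alternative of paying for staleness with earlier
progress is classical~\cite{bt}, and it underlies the analyses
in~\cite{cheung,sun,traore,fj}. In particular, linear convergence under an error
bound with delays of order $\sqrt n$ is known~\cite{traore}. We claim only brevity
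for Lemma~\ref{lem:local}.

The closest earlier work in technique is the amortized framework of Cheung and
Cole~\cite{cheung} for scalar proximal steps. Our inequality~\eqref{eq:cc} is their
inequality~(4), our comparison~\eqref{eq:fresh} parallels their Lemma~3, and they
too measure the drop of a potential over a window in which every coordinate moves.
Already for cyclic orders, they compare gradients across the window by a dyadic
decomposition. In our setting a backlog that is cleared at each merge replaces
such bookkeeping, and it allows inexact block solvers. The fact that each worker
has only one pending update has been exploited for asynchronous
SGD~\cite{koloskova,mishchenko}, and in~\cite{koloskova} it also leads to a square
root of the delay.

\section{Algorithm}
\label{sec:algorithm}

We recall the method of~\cite{pal}. The indices are partitioned into sets
$\cI_1,\dots,\cI_K$ of sizes $n_k$, one for each worker. Given $v\in\R^d$ and
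$\alpha$, worker $k$ approximately maximizes
\begin{equation}
\label{eq:sub}
 Q_k(\delta;v,\alpha):=h(\alpha)-h(\alpha+\delta)-\lambda\ip{v}{w(\delta)}
 -\frac{\lambda\sigma}{2}\norm{w(\delta)}^2
\end{equation}
over vectors $\delta$ supported on $\cI_k$. We have subtracted a constant so that
$Q_k(0;v,\alpha)=0$. The function depends on $\alpha$ only through its restriction
$\alpha_{[k]}$ to $\cI_k$. Its maximum $Q_k^*(v,\alpha)\ge0$ is attained, because
the conjugate of a finite convex function is closed and superlinear. For an
aggregation parameter $\nu\in(0,1]$, the scaling parameter $\sigma$ is measured
against
\begin{equation}
\label{eq:smin}
 \smin:=\nu\max_{\alpha}\frac{\norm{X\alpha}^2}{\sum_k\norm{X\alpha_{[k]}}^2}
 \in[\nu,\nu K].
\end{equation}

\subsection{Updates within a worker node}

Starting from $\delta^0=0$, each of $R$ cores makes $H$ coordinate steps
on~\eqref{eq:sub}, and the cores maintain $v+\sigma w(\delta)$ in shared memory by
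atomic additions.\footnote{The pseudocode of~\cite{pal} omits this factor
$\sigma$, which coordinate ascent on the subproblem requires. Its displayed
subproblem also weights the losses by $1/n_k$. We use $1/n$, as its appendix
does.} Number the steps in the order in which they are computed. Step $j$ reads a
possibly incomplete copy $\hat v^j$ of the shared vector, picks a random
coordinate $i=i(j)$, and sets
\[
 \delta^{j+1}=\delta^j+\varepsilon_je_i,\qquad
 \varepsilon_j=\arg\max_\varepsilon\,Q_k(\varepsilon e_i;\hat v^j,\alpha+\delta^j).
\]

\subsection{Updates at the master}

All workers start from a point $\alpha^{(0)}$ with
$\epsilon_0:=D^*-D(\alpha^{(0)})<\infty$. Write $v^{(t)}=w(\alpha^{(t)})$. In round
$t$ the master merges the outputs of a set $\cP^{(t)}$ of $S$ workers, so that
\[
 \alpha^{(t+1)}=\alpha^{(t)}+\nu\sum_{k\in\cP^{(t)}}\delta_k^{(t)} .
\]
These workers restart from $v^{(t+1)}$, and the others continue. Thus at time $t$
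every worker $k$ has exactly one pending job. It was started from $v^{(r)}$ at some
time $r=r_k(t)\le t$, and $\delta_k^{(t)}$ denotes its eventual output. Since
$\alpha^{(r)}_{[k]}=\alpha^{(t)}_{[k]}$, its objective is
$Q_k(\cdot\,;v^{(r)},\alpha^{(t)})$.

As in~\cite[Section~1]{pal}, every worker is merged at least once in any $\Gamma$
consecutive rounds.\footnote{If the delay is counted only until an update enters
the master's first-in first-out queue, as in the pseudocode of~\cite{pal}, replace
$\Gamma$ by $\Gamma+\lceil K/S\rceil$.} For $S=K$ we take $\Gamma=1$.

\section{Convergence Analysis}
\label{sec:analysis}

We first bound the accuracy of a single job, and then show how the jobs combine.
The statements are given here and the full proofs are in the appendix.

\subsection{Accuracy of the local solution}
\label{sec:local}

\begin{definition}[\cite{ma}]
The output $\delta$ of a job is \emph{$\Theta$-approximate}, $\Theta\in[0,1)$, if
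$\E\,Q_k(\delta;v,\alpha)\ge(1-\Theta)Q_k^*(v,\alpha)$, conditionally on the
history at the start of the job.
\end{definition}

A \emph{mask} is a diagonal $d\times d$ matrix with entries $0$ or $1$. Let
$\bar X_k$ have the columns $\bar x_i=x_i/\norm{x_i}$, $i\in\cI_k$. Let $M\ge1$ be
the maximum of $\norm{\bar X_k^\top Z\bar x_i}$ over all $k$, all $i\in\cI_k$ and
all masks $Z$.

\begin{assumption}[Delay within a node]
\label{as:local}
The index $i(j)$ is uniform on $\cI_k$ and independent of the past and of
$\hat v^j$. Only writes of the last $\gamma$ steps can be missing from $\hat v^j$.
That is, for some masks $Z_{jl}$,
\[
 v+\sigma w(\delta^j)-\hat v^j
 =\sigma\sum_{l=j-\gamma}^{j-1}Z_{jl}\,w(\delta^{l+1}-\delta^l),
\]
where terms with $l<0$ are zero. Moreover, $4\gamma M\le\sqrt{n_k}$.
\end{assumption}

This sampling model is the idealization used in the proofs
of~\cite{pal,passcode}; see~\cite{cheung} for its limitations. For unit-norm data
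our $M$ is that of~\cite{pal}, and our bound on $\gamma$ is weaker than the bound
$(\gamma+1)^2\le\sqrt{n_k}/(6eM)$ assumed there. For general data, \cite{pal}
leaves $x_i$ unnormalized in $M$. We normalize it because otherwise the rescaling
$(X,\lambda)\to(aX,a^2\lambda)$, which preserves the dual iterates, would make $M$
arbitrarily small.

Put $\norm{u}_X^2:=\lambda\sigma\sum_i\norm{w(u_ie_i)}^2$. Let $u^*(\delta)$ be the
vector whose $i$th entry, for $i\in\cI_k$, is the exact coordinate step
for~\eqref{eq:sub} at $\delta$.

\begin{assumption}[Error bound]
\label{as:eb}
There is a constant $\kappa\ge1$ such that, for every local iterate $\delta$, some
maximizer $\delta^*$ of its subproblem satisfies
$\norm{\delta^*-\delta}_X\le\kappa\norm{u^*(\delta)}_X$.
\end{assumption}

This is Assumption~2 of~\cite{pal}. The weighted norm changes its constant by a
factor of at most $\max_i\norm{x_i}/\min_i\norm{x_i}$.

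\begin{lemma}
\label{lem:local}
Under Assumptions~\ref{as:local} and~\ref{as:eb}, every job is
$\Theta$-approximate with
\begin{equation}
\label{eq:theta}
 \Theta=\eta^{RH}\le\eta^H,\qquad \eta=1-\frac1{4\kappa\max_kn_k}.
\end{equation}
For $(1/\mu)$-smooth losses this holds without Assumption~\ref{as:eb}, with
$\kappa=1+\sigma\max_i\norm{x_i}^2/(\lambda\mu n)$.
\end{lemma}

The formula for $\eta$ in~\cite{pal} has $\kappa$ in the numerator. It cannot be
retained, since $\kappa$ may always be enlarged until that formula gives $\eta=0$.

\subsection{Convergence of the global solution}
\label{sec:global}

\begin{assumption}[Delay across nodes]
\label{as:global}
The schedule $(\cP^{(t)})$ is an arbitrary fixed sequence with delay bound
$\Gamma$, and
\[
 \sigma\ge\smin+3\rho,\qquad\text{where }\rho:=\smin\sqrt{\Gamma-1}.
\]
\end{assumption}

For $S=K$ this is the condition $\sigma\ge\smin$ of~\cite{pal}. The choice
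$\sigma=\nu K(1+3\sqrt{\Gamma-1})$ is always admissible.

Let $\Pi_k$ be the orthogonal projection onto the span of the data of worker $k$.
The \emph{backlog} of this worker measures the moves of the master since its job
began:
\begin{equation}
\label{eq:backlog}
 B_k^{(t)}:=\frac{\lambda\rho}{\smin^2}\sum_{l=r_k(t)}^{t-1}
 \norm{\Pi_k(v^{(l+1)}-v^{(l)})}^2,\qquad B^{(t)}:=\sum_{k=1}^KB_k^{(t)}.
\end{equation}
Our potential, and the total gain available to workers with fresh information, are
\[
 V_t:=\E\big[D^*-D(\alpha^{(t)})+\nu B^{(t)}\big],\qquad
 F(\alpha):=\sum_{k=1}^KQ_k^*(w(\alpha),\alpha).
\]
Note that $V_0=\epsilon_0$. Finally, set
\[
 c:=\Psi(1-\Theta),\qquad
 \Psi:=\begin{cases}\nu&\text{if }\Gamma=1,\\ \nu/3&\text{if }\Gamma>1.\end{cases}
\]

\begin{lemma}
\label{lem:global}
If every job is $\Theta$-approximate and Assumption~\ref{as:global} holds, then
$V_t$ is nonincreasing and, for every $t$,
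\[
 V_t-V_{t+\Gamma}\ge c\,\E\big[F(\alpha^{(t)})+\nu B^{(t)}\big].
\]
\end{lemma}

It remains to compare $F$ with the duality gap. Let
$\sigma_k=\max_\alpha\norm{X\alpha_{[k]}}^2/\norm{\alpha_{[k]}}^2$,
$\sigma_{\max}=\max_k\sigma_k$ and $\sigma_{\mathrm{sum}}=\sum_k\sigma_kn_k$.

\begin{lemma}
\label{lem:gap}
Let $h(\alpha)<\infty$. For $(1/\mu)$-smooth losses,
$G(\alpha)\le\big(1+\frac{\sigma_{\max}\sigma}{\mu\lambda n}\big)F(\alpha)$. For
$L$-Lipschitz losses and every $s\in[0,1]$,
\[
 F(\alpha)\ge sG(\alpha)-\frac{s^2}{2}\Lambda,\qquad
 \Lambda:=\frac{4L^2\sigma_{\mathrm{sum}}\sigma}{\lambda n^2}.
\]
\end{lemma}

The three lemmas give the main result. In both theorems we suppose that
Assumptions~\ref{as:local}--\ref{as:global} hold and that $\Theta$ is given
by~\eqref{eq:theta}. Assumptions~\ref{as:local} and~\ref{as:eb} serve only to
supply $\Theta$.

\begin{theorem}
\label{thm:smooth}
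Let the losses be $(1/\mu)$-smooth and let
$C_1=\frac1{\Psi(1-\Theta)}\big(1+\frac{\sigma_{\max}\sigma}{\mu\lambda n}\big)$.
Then
\begin{align*}
 \E[D^*-D(\alpha^{(T)})]&\le\epsilon_D
 &&\text{whenever}\quad\lfloor T/\Gamma\rfloor\ge C_1\log(\epsilon_0/\epsilon_D),\\
 \E\,G(\alpha^{(T)})&\le\egap
 &&\text{whenever}\quad\lfloor T/\Gamma\rfloor\ge C_1\log(C_1\epsilon_0/\egap).
\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:lipschitz}
Let the losses be $L$-Lipschitz. The average
$\bar\alpha=\frac1{T_1-T_0}\sum_{t=T_0}^{T_1-1}\alpha^{(t)}$ satisfies
$\E\,G(\bar\alpha)\le\egap$ whenever
\begin{align*}
 \frac{T_1-T_0}{\Gamma}&\ge\max\Big\{\frac1c,\ \frac{\Lambda}{c\,\egap}\Big\},\\
 \Big\lfloor\frac{T_0}{\Gamma}\Big\rfloor&\ge
 \max\Big\{0,\Big\lceil\frac1c\log\frac{2\epsilon_0}{\Lambda}\Big\rceil\Big\}
 +\max\Big\{0,\ \frac2c\Big(\frac{2\Lambda}{\egap}-1\Big)\Big\}.
\end{align*}
\end{theorem}

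For $\Gamma=1$ these are the round counts of~\cite{pal}, with a larger and hence
better $\Psi$. We have corrected four slips: that text has $\nu$ for $\mu$ in
$C_1$, has $\epsilon_D$ for $\egap$ in the second bound, tacitly takes
$\epsilon_0\le1$, and omits one term of the average.

\section{Communication Cost Analysis}

A round uses $2S$ messages. For smooth losses, a gap of $\egap$ is therefore
reached within $2S\Gamma\lceil C_1\log(C_1\epsilon_0/\egap)\rceil$ messages. Since
$S\Gamma\ge K$, this bound is no smaller than the synchronous one. Any saving that
it certifies comes from shorter waits at the master.

\section{Counterexamples}
\label{sec:counter}

This section is not used in the convergence proof. It explains why the statements
had to change for $S<K$. In~\cite{pal}, the round counts above are claimed without
the divisions by $\Gamma$, for every $\sigma\ge\smin$, and with $\Psi$ replaced by
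\[
 \Psi_0=\nu\Big(1-\frac{\Gamma^2eML_{\max}}{4\lambda n^2}-\frac{SML_{\max}}{4n}\Big).
\]
The hypotheses there are (A1) $(\gamma+1)^2\le\sqrt{n_k}/(6eM)$; (A2) the error
bound; (A3) a Lipschitz constant $L_{\max}$ for the subproblems; (A4) an inequality
that is automatic when $\gamma=0$; and (A5)
$\norm{\delta^{(t-1)}}^2\le\varrho\norm{\delta^{(t)}}^2$ for some
$\varrho<e^{2/(\Gamma+1)}$, where $\delta^{(t)}$ is the update merged in round $t$.

\begin{proposition}
\label{prop:counter}
Each of the following occurs in a run with exact local solutions, a loss that is
smooth and $1$-Lipschitz, $\sigma\ge\smin$, $\Psi_0\ge1/2$, and
\textup{(A1)--(A5)}.
\begin{enumerate}
\item[(a)] Given any $K\ge3$, we have $\Gamma=K$ and $D^*-D\ge1/16$ on the convex
hull of $\alpha^{(0)},\dots,\alpha^{(K)}$, while the round counts claimed
in~\cite{pal} are bounded independently of $K$.
\item[(b)] Given any $C\ge1$, we have $\sigma=C\smin$ and $D(\alpha^{(t)})$ does
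not converge to $D^*$.
\end{enumerate}
\end{proposition}

Part (a) contradicts both printed theorems, and its construction shows that the
first bound of Theorem~\ref{thm:smooth} is attained up to a constant factor. Part
(b) shows that the lower bound on $\sigma/\smin$ must grow with the delay. We do
not prove that $\sqrt\Gamma$ is the least possible growth.

\section{Conclusions}

Both convergence rates of Hybrid-DCA follow from one potential, the dual
suboptimality plus the backlogs of the workers. With a scaling parameter that
accounts for the delay, $\Gamma$ asynchronous rounds do a constant fraction of the
work of one synchronous round with the same parameters. Without such a parameter,
the method can cycle forever.

\appendix

\section{Proof of the accuracy of the local solution}
\label{app:local}

All random variables in the proofs take finitely many values, so their
expectations are finite.

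\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix a job and write $Q$ for its objective and $Q^*$ for its maximum. At step $j$,
for $u$ supported on $\cI_k$, put
\begin{align*}
 \ell(u)&:=h(\alpha+\delta^j)-h(\alpha+\delta^j+u)
 -\lambda\ip{v+\sigma w(\delta^j)}{w(u)},\\
 f(u)&:=\ell(u)-\tfrac12\norm{u}_X^2
 =\sum_{i\in\cI_k}\big[Q(\delta^j+u_ie_i)-Q(\delta^j)\big].
\end{align*}
Then $\ell$ is concave, $\ell(0)=0$, and $\ell(u)\ge Q(\delta^j+u)-Q(\delta^j)$.
The function $f$ is $1$-strongly concave for $\norm{\cdot}_X$ with maximizer
$u^*=u^*(\delta^j)$, so $f(u^*)\ge\frac12\norm{u^*}_X^2$.

\emph{Exact steps.} Let $y=\delta^*-\delta^j$. Then
$f(u^*)\ge f(y/\kappa)\ge\ell(y)/\kappa-\norm{y}_X^2/(2\kappa^2)$. By
Assumption~\ref{as:eb} the subtracted term is at most $f(u^*)$, so
\begin{equation}
\label{eq:exact}
 f(u^*)\ge\frac{Q^*-Q(\delta^j)}{2\kappa}.
\end{equation}
For smooth losses $h$ is $(\mu/n)$-strongly convex, which adds
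$\mu(\kappa-1)\norm{y}^2/(2n\kappa^2)$ to the lower bound on $f(y/\kappa)$. With
the stated $\kappa$ this covers the subtracted term, and \eqref{eq:exact} follows
without Assumption~\ref{as:eb}.

\emph{Stale steps.} The step actually taken is entry $i(j)$ of the maximizer
$\hat u$ of the separable function
$f(u)+\lambda\ip{v+\sigma w(\delta^j)-\hat v^j}{w(u)}$. If $u'$ has one nonzero
entry, the definition of $M$ gives
$\lambda\sigma|\ip{Zw(u')}{w(u)}|\le M\norm{u'}_X\norm{u}_X$ for every mask $Z$.
By Assumption~\ref{as:local}, the added linear term is therefore at most
$\xi\norm{u}_X$ in absolute value, where
$\xi:=M\sum_{l=j-\gamma}^{j-1}\norm{\delta^{l+1}-\delta^l}_X$. Strong concavity
gives, for every $u$,
\[
 f(\hat u)\ge f(u)+\tfrac12\norm{\hat u-u}_X^2-\xi\norm{\hat u-u}_X
 \ge f(u)+\tfrac14\norm{\hat u-u}_X^2-\xi^2 .
\]
Averaging the cases $u=u^*$ and $u=0$ yields
\begin{equation}
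\label{eq:cc}
 f(\hat u)\ge\tfrac12f(u^*)+\tfrac18\norm{\hat u}_X^2-\xi^2 .
\end{equation}

\emph{Summation.} Let $a_j=\E[Q^*-Q(\delta^j)]$ and
$b_j=\E\norm{\delta^{j+1}-\delta^j}_X^2$. By uniform sampling,
$a_j-a_{j+1}=\E f(\hat u)/n_k$ and $b_j=\E\norm{\hat u}_X^2/n_k$. Hence
\eqref{eq:exact}, \eqref{eq:cc} and Cauchy--Schwarz give
\[
 a_{j+1}\le\eta a_j-\frac{b_j}8+\frac{M^2\gamma}{n_k}\sum_{l=j-\gamma}^{j-1}b_l .
\]
Divide by $\eta^{j+1}$ and sum over $j<RH$. The total coefficient of $b_l$ is at
most $\eta^{-l-1}\big(-\frac18+\eta^{-\gamma}M^2\gamma^2/n_k\big)$. This is
nonpositive, because $M^2\gamma^2/n_k\le\frac1{16}$ and
$\eta^\gamma\ge1-\gamma/(4n_k)\ge\frac12$. Thus
$a_{RH}\le\eta^{RH}a_0=\eta^{RH}Q^*$.
\end{proof}

\section{Proof of the convergence of the global solution}
\label{app:global}

\subsection{Proof of Lemma~\ref{lem:global}}

\begin{proof}
For the job of worker $k$ pending at time $t$, write $r=r_k(t)$,
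$z_k=w(\delta_k^{(t)})$ and $g_k^{(t)}=Q_k(\delta_k^{(t)};v^{(r)},\alpha^{(t)})$.
By hypothesis,
\begin{equation}
\label{eq:gain}
 \E\,g_k^{(t)}\ge(1-\Theta)\,\E\,Q_k^*(v^{(r)},\alpha^{(t)})\ge0 .
\end{equation}
Since $t-r\le\Gamma-1$, Cauchy--Schwarz in~\eqref{eq:backlog} gives
$\lambda\norm{\Pi_k(v^{(t)}-v^{(r)})}^2\le\rho B_k^{(t)}$. So for every $z$ in the
range of $\Pi_k$,
\begin{equation}
\label{eq:stale}
 \lambda\,|\ip{v^{(t)}-v^{(r)}}{z}|\le\tfrac12B_k^{(t)}+\tfrac12\lambda\rho\norm{z}^2 .
\end{equation}

\emph{One round.} By~\eqref{eq:smin}, the map $(y_1,\dots,y_K)\mapsto\sum_ky_k$ on
the product of the ranges of the $\Pi_k$ has squared norm $\smin/\nu$. So does its
adjoint $y\mapsto(\Pi_ky)_k$. Since
$v^{(t+1)}-v^{(t)}=\nu\sum_{k\in\cP^{(t)}}z_k$, we get
\[
 \norm{v^{(t+1)}-v^{(t)}}^2\le\nu\smin\sum_{k\in\cP^{(t)}}\norm{z_k}^2,\qquad
 \sum_{k=1}^K\norm{\Pi_k(v^{(t+1)}-v^{(t)})}^2\le\smin^2\sum_{k\in\cP^{(t)}}\norm{z_k}^2 .
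\]
Expand the square in $D$, use the first bound, and use the convexity and
separability of $h$. This gives
\[
 D(\alpha^{(t+1)})-D(\alpha^{(t)})\ge\nu\sum_{k\in\cP^{(t)}}
 \Big[g_k^{(t)}-\lambda\ip{v^{(t)}-v^{(r_k(t))}}{z_k}
 +\frac{\lambda(\sigma-\smin)}2\norm{z_k}^2\Big].
\]
The backlogs of the merged workers are cleared, and the second bound limits the
growth of the others:
\[
 \nu B^{(t)}-\nu B^{(t+1)}\ge\nu\sum_{k\in\cP^{(t)}}
 \big[B_k^{(t)}-\lambda\rho\norm{z_k}^2\big].
\]
Add these two inequalities and apply~\eqref{eq:stale}. The coefficient of
$\norm{z_k}^2$ is $\nu\lambda(\sigma-\smin-3\rho)/2\ge0$, so
\begin{equation}
\label{eq:round}
 V_t-V_{t+1}\ge\nu\sum_{k\in\cP^{(t)}}\E\big[g_k^{(t)}+\tfrac12B_k^{(t)}\big].
\end{equation}
Every summand is nonnegative by~\eqref{eq:gain}. In particular $V_t$ is
nonincreasing.

\emph{$\Gamma$ rounds.} Sum~\eqref{eq:round} over the rounds $t,\dots,t+\Gamma-1$
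and keep only the first merge of each worker. That merge delivers the job pending
at time $t$, and the backlog has not decreased in the meantime. Therefore
\begin{equation}
\label{eq:window}
 V_t-V_{t+\Gamma}\ge\nu(1-\Theta)\sum_{k=1}^K
 \E\big[Q_k^*(v^{(r_k(t))},\alpha^{(t)})+\tfrac12B_k^{(t)}\big].
\end{equation}
If $\Gamma=1$, then $r_k(t)=t$ and $B^{(t)}=0$, and the lemma follows. Otherwise,
\eqref{eq:stale} and $\rho\le\sigma/2$, followed by the convexity of $h$, give for
every $\delta$
\begin{align}
 Q_k(\delta;v^{(t)},\alpha^{(t)})
 &\le Q_k(\delta;v^{(r)},\alpha^{(t)})
 +\tfrac14\lambda\sigma\norm{w(\delta)}^2+\tfrac12B_k^{(t)}\notag\\
 &\le2\,Q_k(\delta/2;v^{(r)},\alpha^{(t)})+\tfrac12B_k^{(t)}.
 \label{eq:fresh}
\end{align}
Maximize over $\delta$, sum over $k$, and use $\nu\le1$. This shows that
$\E[F(\alpha^{(t)})+\nu B^{(t)}]$ is at most three times the sum
in~\eqref{eq:window}.
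\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Choose $u$ with $-u_i\in\partial\phi_i(x_i^\top w(\alpha))$ and put $y=u-\alpha$.
Equality in the Fenchel--Young inequality gives
$G(\alpha)=h(\alpha)-h(u)-\lambda\ip{w(\alpha)}{w(y)}$. The function $h$ is
$(\mu/n)$-strongly convex, where we take $\mu=0$ for Lipschitz losses. Testing
$\delta=sy_{[k]}$ in each subproblem, with $s\in[0,1]$, gives
\[
 F(\alpha)\ge sG(\alpha)+\frac{\mu s(1-s)}{2n}\norm{y}^2
 -\frac{\sigma s^2}{2\lambda n^2}\sum_k\sigma_k\norm{y_{[k]}}^2 .
\]
For smooth losses take $1/s=1+\sigma_{\max}\sigma/(\mu\lambda n)$, so that the
second term covers the third. For Lipschitz losses each $\phi_i^*$ is infinite
outside $[-L,L]$, so $\norm{y_{[k]}}^2\le4L^2n_k$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:smooth} and~\ref{thm:lipschitz}}

\begin{proof}
Put $G_t=\E[G(\alpha^{(t)})+\nu B^{(t)}]$. Then $G_t\ge\E\,G(\alpha^{(t)})$ and
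$G_t\ge V_t\ge\E[D^*-D(\alpha^{(t)})]$.

For smooth losses, Lemmas~\ref{lem:global} and~\ref{lem:gap} give
$V_t-V_{t+\Gamma}\ge G_t/C_1\ge V_t/C_1$. Hence
$V_T\le\epsilon_0e^{-\lfloor T/\Gamma\rfloor/C_1}$ and $G_T\le C_1V_T$. This proves
Theorem~\ref{thm:smooth}.

For Lipschitz losses, the same lemmas give, for every $s\in[0,1]$,
\begin{equation}
\label{eq:rec}
 V_t-V_{t+\Gamma}\ge c\,\big(sG_t-s^2\Lambda/2\big).
\end{equation}
Let $U_j=V_{j\Gamma}$. Taking $s=1$ shows that
$U_j\le e^{-cj}\epsilon_0+\Lambda/2$, which is at most $\Lambda$ for
$j\ge j_0:=\max\{0,\lceil c^{-1}\log(2\epsilon_0/\Lambda)\rceil\}$. For such $j$,
taking $s=U_j/\Lambda$ gives $U_{j+1}\le U_j-cU_j^2/(2\Lambda)$, and so
$1/U_{j+1}\ge1/U_j+c/(2\Lambda)$ unless $U_{j+1}=0$. Thus
$U_{j_0+j}\le\Lambda/(1+cj/2)$, and the condition on $T_0$ gives
$V_{T_0}\le\egap/2$.

Now let $N=T_1-T_0$ and $s=\Gamma/(cN)$, so that $s\le\min\{1,\egap/\Lambda\}$.
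Sum~\eqref{eq:rec} over $T_0\le t<T_1$. The left side telescopes to at most
$\Gamma V_{T_0}$. By the convexity of $G$,
\[
 \E\,G(\bar\alpha)\le\frac1N\sum_{t=T_0}^{T_1-1}G_t
 \le\frac{\Gamma V_{T_0}}{csN}+\frac{s\Lambda}2\le\egap.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
Take $\lambda=1/n$, $\nu=1$, and the Huber loss whose conjugate is $\mu a^2/2$ for
$|a|\le1$ and $+\infty$ otherwise. This loss is $(1/\mu)$-smooth and
$1$-Lipschitz. We have $D^*=0$ and $-D(\alpha)\ge\mu\norm{\alpha}^2/(2n)$. The data
within each node will be orthonormal, with one core for each point and $\gamma=0$.
The local solver of~\cite{pal} is then deterministic and exact. As long as the
constraints $|\alpha_i+\delta_i|\le1$ are respected, it returns
\begin{equation}
\label{eq:linear}
 \delta_i=-\frac{\mu\alpha_i+x_i^\top v}{\mu+\sigma}.
\end{equation}
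Here $M=\kappa=1$ and $\smin=\norm{XX^\top}$. Let all $n_k$ grow while
$K,S,\Gamma,\sigma,\mu$ stay fixed. On its domain, each subproblem then has a
gradient of norm $O(n^{-1/2})$ and a Hessian of norm $O(1/n)$. So we may take
$L_{\max}=1$, whether it refers to the function or to its gradient. Thus (A1)--(A4)
hold for large $n_k$, and $\Psi_0\to1$.

(a) Let all the data be orthonormal and equally divided, let $\mu=1$ and
$\sigma>1$, and merge one worker in each round in cyclic order. Then $\Gamma=K$,
$\smin=1$ and $D(\alpha)=-\norm{\alpha}^2/n$. A merge multiplies the worker's
block by $\theta=(\sigma-1)/(\sigma+1)$. Start every coordinate of block $k$ at
$\theta^{(k-1)/K}$, so that $\norm{\delta^{(t)}}$ is proportional to
$\theta^{t/K}$. For $\sigma=3$ we have $\theta=1/2$, and (A5) holds with
$\varrho=2^{2/K}<e^{2/(K+1)}$. All coordinates remain at least $1/4$ up to time
$K$, which gives the lower bound. On the other hand, $\sigma_{\max}=1$,
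$\Lambda=12$ and $\epsilon_0\le1$, and the $\Theta$ of~\cite{pal} is at most $1/2$
for large $H$. The claimed round counts are therefore bounded independently of $K$.

For any $\sigma$ satisfying Assumption~\ref{as:global}, the same run has
suboptimality $\theta^{2j}\epsilon_0$ after $j\Gamma$ rounds. It thus needs
$\Omega(\Gamma\sigma\log(\epsilon_0/\epsilon_D))$ rounds as $\epsilon_D\to0$,
which matches Theorem~\ref{thm:smooth}.

(b) We first give each worker one point in $\R^2$ and allow rounds of different
sizes. Choose $m\ge3$ with $\zeta:=\cos^m(\pi/m)+1/C>1$, and put
$u_j=(\cos(j\pi/m),\sin(j\pi/m))^\top$. Fast worker $j=1,\dots,m$ holds a unit
vector $x_j\perp u_j$, and each of $N$ slow workers holds $u_0$. Then
$N\le\smin\le N+m$. Set $\sigma=C\smin$. One period of the schedule has
$p=mN^2+1$ rounds. It merges fast worker $1$ for $N^2$ rounds, then fast worker $2$
for $N^2$ rounds, and so on, and finally merges all workers together. Every period
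begins with fresh information, so by~\eqref{eq:linear} it acts on $\alpha$ as a
matrix $A_\mu$ that is continuous in $\mu\ge0$.

For $\mu=0$ all the updates are linear in the initial $v=X\alpha$. So $A_0=I-YX$
for some $Y$, and a period acts on $v$ as $I-XY$. Let $N\to\infty$. A fresh merge
of fast worker $j$ applies $I-x_jx_j^\top/\sigma$, whose $(N^2-1)$th power tends to
$u_ju_j^\top$. The at most $2m$ stale merges of fast workers contribute $O(1/N)$.
The slow workers contribute $-(N/\sigma)u_0u_0^\top$. Hence
\[
 I-XY\ \longrightarrow\ u_mu_m^\top\cdots u_1u_1^\top-C^{-1}u_0u_0^\top .
\]
Since $u_m=-u_0$, the limit has the eigenvalues $0$ and $-\zeta$. We can therefore
fix $N$ so that $\det(I+A_0)=2^{N+m-2}\det(2I-XY)<0$. As $\mu\to\infty$,
\eqref{eq:linear} tends to $-\alpha_i$, so $A_\mu\to0$ and $\det(I+A_\mu)\to1$.
Thus $A_\mu\alpha^{(0)}=-\alpha^{(0)}$ for some $\mu>0$ and some
$\alpha^{(0)}\ne0$. Scale $\alpha^{(0)}$ so that the constraints are never active.
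The run is then periodic, and $\norm{\delta^{(t)}}$ has period $p$.

To obtain (A5), run $p$ copies on separate workers in mutually orthogonal planes,
delayed by $0,1,\dots,p-1$ rounds. The combined $\norm{\delta^{(t)}}^2$ is
nondecreasing during the first $p$ rounds and constant afterwards, so $\varrho=1$
suffices. Finally, add idle workers, merged in rotation, so that all rounds have
the same size $S$, and fill every node with as many new points as required. The new
points are orthonormal, are orthogonal to all earlier ones, and start at
$\alpha_i=0$. Their dual variables never move, and $\smin$ is unchanged. The
schedule has a finite delay bound, and $D(\alpha^{(t)})$ does not tend to $D^*=0$.
\end{proof}

\end{document}
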